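# The Number of Deployments Needed to Learn from Random Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

The developers of a deployed classifier often hear only about the inputs it gets wrong. If these inputs are random draws from its error region, a class of VC dimension $d$ can be learned to error $\varepsilon$ from $d\cdot\mathrm{polylog}(1/\varepsilon)$ of them (Głuch and Urbanke, 2021). This saving requires many rounds of retraining and redeployment, and we determine how many. For every budget of $M$ counterexamples with $d\ln^9(1/\varepsilon)\le M\le d/\varepsilon$, the optimal number of rounds is
$$\Theta\big(\ell\cdot\min\{\ell,d\}\big),\qquad \ell=\frac{\ln(1/\varepsilon)}{\ln(M/d)} .$$
Our algorithms deploy one classifier per round, while our lower bound allows any number in parallel. The quadratic cost $\ell^2$ already arises for halfspaces in polylogarithmic dimension.

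## 1 Introduction

Many learning systems improve through a cycle. A model is released, users or annotators report its failures, and a new model is trained. The data of each round depend on the deployed model, and inputs that the model handles correctly are never seen.

Equivalence queries with *random counterexamples* formalize this cycle. The learner submits a classifier and receives a point drawn from an unknown distribution, conditioned on being misclassified. Głuch and Urbanke (2021) showed that $O(d\log^9(1/\varepsilon))$ such queries suffice for every class of VC dimension $d$, whereas passive learning needs order $d/\varepsilon$ examples. Their algorithm uses $O(\log^3(1/\varepsilon))$ rounds.

A round is usually far more expensive than a sample. Shirali, Abebe and Hardt (2023) asked how much progress a sequence of such rounds can make, and analyzed particular designs. These works leave open the best trade-off between rounds and samples over all learners.

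A natural guess is that $dm$ counterexamples divide the error by about $m$, so that $\ell=\ln(1/\varepsilon)/\ln m$ rounds suffice. This many rounds do suffice when the input distribution is known. When it is unknown, repairing rare errors can create much more common ones, and further deployments are needed to find them.

**Table 1: Summary of bounds.** The budget is $M=dm$, and $L=\ln(1/\varepsilon)$, $L^9\le m\le1/\varepsilon$, $\ell=L/\ln m$.

| Result | Setting | Rounds |
|---|---|---|
| Głuch and Urbanke (2021) | any class, $m=\Theta(L^9)$ | $O(L^3)$ |
| CR (Theorem 2) | any class | $O(\ell^2)$ |
| ER (Theorem 3) | any class with $d\le L$ | $O(d\ell)$ |
| Theorem 4 | some class, for each $d\ge6$ | $\Omega(\ell\min\{\ell,d\})$ |
| Theorem 5 | halfspaces in $\mathbb R^d$, $L^6\le d\le1/\varepsilon$ | $\Theta(\ell^2)$ |
| Proposition 1 | known input distribution | $O(\ell)$ |

**Contributions.** We settle the trade-off up to absolute constant factors, from the budget of Głuch and Urbanke to that of passive learning.

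- *Algorithms:* Cascaded Retraining (CR) uses $O(\ell^2)$ rounds and only needs to find consistent hypotheses. Entropy-Guided Retraining (ER) uses $O(d\ell)$ rounds.
- *Lower bounds:* The better of the two is optimal among all learners. For high-dimensional halfspaces, CR is optimal and runs in polynomial time.
- *Consequences:* At the budget of Głuch and Urbanke, the optimal number of rounds is $\Theta\big(\frac{L}{\ln L}\min\{\frac{L}{\ln L},d\}\big)$. With $k$ rounds, the optimal number of counterexamples is $(1/\varepsilon)^{\Theta(1/(\sqrt k+k/d))}$.

### 1.1 Related Work

**Equivalence Queries.** The model is due to Angluin (1988). Counterexamples drawn from a distribution were studied by Bshouty, Jackson and Tamon (2002), and were combined with boosting by Bshouty and Gavinsky (2002) and Bshouty (2004). The closest work to ours is that of Głuch and Urbanke (2021). Angluin and Dohrn (2017) and Braverman et al. (2026) study exact identification with proper queries, with bounds in terms of class size or Littlestone dimension. Both can be infinite here.

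**Repeated Deployment.** Shirali et al. (2023) assume a training procedure with error $\alpha$. They show that a sequential design can stall at error of order $\alpha^2$, and that a hierarchical design reaches $O(\alpha^3)$. Their lower bounds concern specific designs and a worst-case training procedure, whereas ours are information-theoretic. In performative learning, Brown, Hod and Kalemaj (2022) keep a model fixed over many deployments, and Rank et al. (2024) retrain on samples pooled from several deployments. Our algorithms use both devices.

**Adaptivity.** Karbasi and Larsen (2024) prove round lower bounds for boosting, where the learner holds the data and queries a weak learner. Hard instances that reveal one layer per round go back at least to Nemirovski (1994).

## 2 Preliminaries

**Random Counterexamples.** Let $H\subseteq\{0,1\}^X$ be a known class. The target $f\in H$ and the distribution $D$ on $X$ are unknown. For any classifier $h:X\to\{0,1\}$, let $\mathrm{err}(h)=D(h\ne f)$. A *query* $h$ returns a draw from $D$ conditioned on $\{h\neq f\}$. The label of this point is $1-h(x)$, so the learner knows it.

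If $\mathrm{err}(h)=0$, the oracle says so. Our algorithms then stop and output $h$, which can only lower their error. We write $h\oplus F$ for $h$ with its predictions flipped on $F$. We make the usual measurability assumptions. All our hard instances have finite support.

**Round Complexity.** In one *round*, the learner submits a list of queries and receives independent answers. *Deploying* $h$ means submitting a list of copies of $h$.

**Definition 1.** $R(H,M,\varepsilon)$ is the least $k$ such that some randomized learner, using at most $k$ rounds and $M$ queries in total, outputs a classifier of error at most $\varepsilon$ with probability at least $2/3$ for every $f\in H$ and every $D$. Let $R(d,M,\varepsilon)$ be its supremum over classes of VC dimension at most $d$.

**Budget Assumption.** Put $L=\ln(1/\varepsilon)$, $m=M/d$ and $\ell=L/\ln m$. The following is in force throughout.

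**Assumption 1.** $L^9\le m\le1/\varepsilon$, and $\varepsilon$ is below a sufficiently small absolute constant.

In particular, $1\le\ell\le L$. Our main result is as follows.

**Theorem 1.** There are absolute constants $c,C>0$ such that, for all $d\ge6$,
$$c\,\ell\min\{\ell,d\}\le R(d,M,\varepsilon)\le C\,\ell\min\{\ell,d\}.$$

**Standard Facts.** Let $H$ have VC dimension at most $d$, let $\alpha\le1/2$, and draw $s$ i.i.d. points labeled by $f$. For an absolute constant $C_0$:

- **(F1)** $H$ labels any $t$ points in at most $(t+1)^d$ ways (Sauer, 1972).
- **(F2)** If $s\ge C_0(d\ln(1/\alpha)+\ln(1/\delta))/\alpha$, then with probability at least $1-\delta$ every consistent $g\in H$ has error at most $\alpha$ (Blumer et al., 1989).
- **(F3)** If $s\ge C_0(d+\ln(1/\delta))/\alpha^2$, then with probability at least $1-\delta$ the empirical and true errors of every $g\in H$ differ by at most $\alpha$ (Talagrand, 1994).

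## 3 Cascaded Retraining (CR)

A hypothesis trained on the mistakes of $h$ corrects most of them, but it may overrule $h$ where $h$ was right. CR removes these false corrections with a cascade: it overrules $h$ only where several hypotheses all do. Training on error regions goes back to Schapire (1990), and cascades trained on their own false alarms to Viola and Jones (2001).

Let $\alpha=m^{-1/2}$, $s=\lceil4C_0dL/\alpha\rceil$ and $J=\lceil2\ell\rceil+2$.

> **Algorithm 1: CR.** Start with any $h$ and repeat the following phase $\lceil4\ell\rceil+1$ times.
>
> 1. Set $h_0=h$.
> 2. For $j=1,\dots,J$:
>    - Deploy $h_{j-1}$ and collect $s$ counterexamples.
>    - Choose $g_j\in H$ consistent with all counterexamples of this phase.
>    - Set $F_j=\bigcap_{i\le j}\{g_i\ne h\}$ and $h_j=h\oplus F_j$.
> 3. Replace $h$ by $h_J$.

**Theorem 2 (proof in Appendix B).** CR uses $O(\ell^2)$ rounds and at most $M$ queries. With probability at least $1-\varepsilon$, its output has error at most $\varepsilon$.

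Each phase divides the error by a power of $m$. It takes $O(\ell)$ rounds because the mass of the false corrections may have to fall from a constant to $\varepsilon$.

## 4 Entropy-Guided Retraining (ER)

When $d$ is small, a phase can be completed in $O(d)$ rounds, however rare the current errors are. ER overrules $h$ at a point only if being wrong there would be very informative.

Information is measured on the errors of $h$. For $V\subseteq H$ and a tuple $T$ of points, let $\Pi(V,T)$ be the number of labelings of $T$ by $V$. Let $V_x=\{g\in V:g(x)=h(x)\}$, and put $\kappa=m^{1/9}$.

**Definition 2.** Given $V$, the tuple $T$ *flags* $x$ if $\Pi(V_x,T)\le\Pi(V,T)/\kappa$.

Let $\alpha=\kappa^{-3}$, $s=\lceil4C_0L/\alpha^2\rceil$, $r=\lceil24L\rceil$ and $J=128d$.

> **Algorithm 2: ER.** Start with any $h$ and repeat the following phase $\lceil27\ell\rceil$ times.
>
> 1. Deploy $h$. Split its counterexamples into a sample $S$ of size $s$ and tuples $T_{j,i}$ of size $s-1$, for $j\le J$ and $i\le r$.
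> 2. Let $V$ be the set of hypotheses consistent with $S$.
> 3. For $j=1,\dots,J$:
>    - Let $F_j$ be the set of points flagged by at least half of $T_{j,1},\dots,T_{j,r}$.
>    - Deploy $h_j=h\oplus F_j$ and receive one counterexample $z_j$.
>    - If $h$ is correct on $z_j$, replace $V$ by $V_{z_j}$.
> 4. Replace $h$ by the majority vote of $h_1,\dots,h_J$.

**Theorem 3 (proof in Appendix C).** Let $d\le L$. ER uses $O(d\ell)$ rounds and at most $M$ queries. With probability at least $1-\varepsilon$, its output has error at most $\varepsilon$.

The proof tracks the VC entropy $\mathbb E_T\ln\Pi(V,T)$. It starts at $O(d\ln m)$, and each informative counterexample lowers it by $\Omega(\ln m)$. Related potentials, based on shattering probabilities, appear in Hanneke (2012) and Goel et al. (2023).

## 5 Lower Bounds

**Theorem 4 (proof in Appendix D.2).** For every $d\ge6$, some finite class $H$ of VC dimension at most $d$ has $R(H,M,\varepsilon)=\Omega(\ell\min\{\ell,d\})$.

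**Theorem 5 (proof in Appendix D.3).** If $L^6\le d\le1/\varepsilon$, the class $H$ of halfspaces in $\mathbb R^d$ has $R(H,M,\varepsilon)=\Theta(\ell^2)$.

Both constructions have $K$ stages. Each stage contains a population of positive points, much rarer than that of the previous stage. Inside this population lie $a$ layers of negative points. The layers are heavier than the population, and their weights decrease geometrically.

A classifier that covers the population also hits every unknown layer, and the heaviest one supplies almost all the counterexamples. A stage therefore takes $a$ rounds. Decoy points stop the learner from working on later stages in advance. The weights span a range of only $m^{O(a+K)}$, yet the learner needs $aK$ rounds.

For Theorem 4, the VC dimension must not grow with $K$. We attach to each point secret shares (Shamir, 1979) of the earlier stages. One share reveals nothing, so the decoys still work. Two shares determine an earlier stage, which prevents shattering across stages.

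### 5.1 Consequences

**Corollary 1.** There are absolute constants $c,C>0$ with the following property. Fix $k\ge1$ and $d\ge6$, and let $\gamma=\sqrt k+k/d$. For all sufficiently small $\varepsilon$, the least budget with which $k$ rounds suffice for all classes of VC dimension at most $d$ lies between $\varepsilon^{-c/\gamma}$ and $\varepsilon^{-C/\gamma}$.

Thus the benefit of $k$ rounds grows like $\sqrt k$ until $k\approx d^2$, and linearly afterwards. The next simple observation shows that the factor $\min\{\ell,d\}$ comes from not knowing $D$.

**Proposition 1.** If $D$ is known, $O(\ell)$ rounds and $M$ queries suffice.

## 6 Conclusion

Learning from random counterexamples takes $\Theta(\ell\min\{\ell,d\})$ rounds. In the worst case, deploying many classifiers at once saves only a constant factor. Our results concern realizable targets and improper queries, and do not cover budgets below $dL^9$. We do not know whether the guarantee of ER can be attained efficiently using only a procedure that finds consistent hypotheses.

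# Appendix

## A Proofs of the Main Theorem and Its Consequences

**Proof of Theorem 1.** The lower bound is Theorem 4. For the upper bound, use Theorem 3 if $d\le\ell$, and Theorem 2 otherwise. ∎

**Proof of Corollary 1.** For fixed $\ell\ge1$, the choice $m=\varepsilon^{-1/\ell}$ satisfies Assumption 1 once $\varepsilon$ is small. Considering the cases $k\le d^2$ and $k>d^2$ gives $k\le\gamma\min\{\gamma,d\}\le4k$. By Theorem 1, $k$ rounds fail when $\ell$ is a large constant times $\gamma$. They suffice when $\ell=c'\gamma\ge1$ for a small constant $c'$.

If $c'\gamma<1$, query each of the two constant classifiers $O(dL/\varepsilon)$ times in one round, and output a consistent hypothesis. By (F2), with high probability its error is at most $\varepsilon$ conditionally on each label. ∎

**Proof of Proposition 1.** Take $\alpha$ and $s$ as in CR. Deploy $h$, with error region $E$ of mass $e$, and collect $s$ counterexamples. Among the consistent hypotheses, choose $g$ minimizing $D(g\ne h)$ up to a factor $1+\alpha$. Since $f$ is consistent, $D(g\neq h)\le(1+\alpha)e$.

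By (F2), with probability at least $1-\varepsilon^3$, the part of $\{g\ne h\}$ inside $E$ has mass at least $(1-\alpha)e$. Then $\mathrm{err}(g)\le3\alpha e\le m^{-1/4}e$. Replace $h$ by $g$ and repeat $\lceil4\ell\rceil$ times. ∎

## B Proof for CR (Theorem 2)

There are $O(\ell^2)$ rounds. The number of queries is $O(dL^3\sqrt m)$, which is at most $dm$ because $\sqrt m\ge L^{4.5}$.

Apply (F2) with $\delta=\varepsilon^3$ in each round. With probability at least $1-\varepsilon$, in all phases and for all $j$,
$$D(g_j\ne f,\ h\ne f)\le\alpha\,\mathrm{err}(h),\qquad D(g_j\ne f,\ h_{j-1}\ne f)\le\alpha\,\mathrm{err}(h_{j-1}).$$

Fix a phase, and let $E=\{h\ne f\}$ and $e=D(E)$. The error region of $h_j$ is $(E\setminus F_j)\cup(F_j\setminus E)$. The first inequality and a union bound give $D(E\setminus F_j)\le J\alpha e$.

Let $\phi_j=D(F_j\setminus E)$. For $j\ge2$, both $g_j$ and $h_{j-1}$ are wrong on $F_j\setminus E$. The second inequality therefore gives $\phi_j\le\alpha(\phi_{j-1}+J\alpha e)$. Since $\phi_1\le1$ and $\alpha^{J-1}\le\alpha\varepsilon$, we get $\phi_J\le\alpha\varepsilon+J\alpha e$. Hence
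$$\mathrm{err}(h_J)\le2J\alpha e+\alpha\varepsilon\le m^{-1/4}e+\alpha\varepsilon .$$
After $\lceil4\ell\rceil+1$ phases, the error is at most $m^{-1/4}\varepsilon+2\alpha\varepsilon\le\varepsilon$. ∎

## C Proof for ER (Theorem 3)

Each phase has $J+1$ rounds, so there are $O(d\ell)$ rounds. The number of queries is
$$O(\ell Jrs)=O(dL^3m^{2/3}/\ln m)\le dm,$$
because $L^3\le m^{1/3}$ and $\ln m$ is large.

Fix a phase. Let $E=\{h\ne f\}$, $e=D(E)$ and $P=D(\cdot\mid E)$. By (F3), with probability at least $1-\varepsilon^3$, every hypothesis consistent with $S$ has $P$-error at most $\alpha$. Condition on such an $S$. The set $V$ only shrinks, and it always contains $f$.

**Few rounds are informative.** Define
$$\Phi(V)=\mathbb E_{T\sim P^{s-1}}\ln\Pi(V,T).$$
Since $s\le\kappa^8$, (F1) gives $0\le\Phi(V)\le8d\ln\kappa$.

Call $x$ *effective* for $V$ if a random $T\sim P^{s-1}$ flags it with probability at least $1/4$. Call round $j$ *informative* if $z_j\notin E$ and $z_j$ is effective for the current $V$. Such a round lowers $\Phi$ by at least $\frac14\ln\kappa$. So at most $32d=J/4$ rounds are informative.

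Wherever the majority vote is wrong, at least $J/2$ of the $h_j$ are wrong. At least $J/4$ of these come from uninformative rounds. Thus the new classifier $h'$ satisfies
$$\mathrm{err}(h')\le\frac4J\sum_j\mathrm{err}(h_j)\,\mathbf 1\{j\text{ is uninformative}\}.\tag{1}$$

**Uninformative rounds have small error.** Let
$$C_j=(E\setminus F_j)\cup\{x\in F_j:x\text{ is not effective}\}.$$
If round $j$ is uninformative, then $z_j\in C_j$. Given $h_j$ and $V$, this has probability at most $D(C_j)/\mathrm{err}(h_j)$. The $j$th summand of (1) therefore has expectation at most $\mathbb E\,D(C_j)$.

The tuples $T_{j,i}$ are independent of the current $V$, since earlier rounds did not use them. By Lemma 1 below and Markov's inequality, $\mathbb E\,P(X\setminus F_j)\le12\kappa\alpha$. By Hoeffding's inequality, a point that is not effective lies in $F_j$ with probability at most $\exp(-r/8)\le\varepsilon^3$. Hence $\mathbb E\,D(C_j)\le12\kappa\alpha e+\varepsilon^3$.

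Adding the failure probability for $S$,
$$\mathbb E[\mathrm{err}(h')\mid h]\le48\kappa\alpha e+5\varepsilon^3\le e/\kappa+5\varepsilon^3 .$$
Since $\kappa^{-27\ell}=\varepsilon^3$, the final expected error is at most $11\varepsilon^3$. Markov's inequality finishes the proof. ∎

**Lemma 1.** Suppose $V$ is nonempty and all its members have $P$-error at most $\alpha$. If $(T,x)\sim P^s$, then $T$ fails to flag $x$ with probability at most $6\kappa\alpha$.

*Proof.* As $x\in E$, the number $\Pi(V_x,T)$ counts the labelings of $(T,x)$ by $V$ that are wrong in the last coordinate. Also $\Pi(V,(T,x))\le2\Pi(V,T)$. So $\Pi(V_x,T)/\Pi(V,T)$ is at most twice the fraction of labelings of $(T,x)$ that are wrong in the last coordinate.

By exchangeability, the expectation of this fraction equals the expected proportion of wrong coordinates in a uniformly chosen labeling. By (F3), that is at most $2\alpha+\varepsilon^3\le3\alpha$. The ratio thus has expectation at most $6\alpha$, and Markov's inequality gives the claim. ∎

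## D Proofs for the Lower Bounds (Section 5)

If $\ell<5$, both lower bounds follow because at least one round is needed. So assume $\ell\ge5$, and set
$$K=\lfloor\ell/5\rfloor,\qquad 1\le a\le K,\qquad \eta=\frac{\varepsilon}{1000(M+1)} .$$

### D.1 Definitions

Call the pairs $(t,j)\in[K]\times[a]$ *steps*, and order them lexicographically.

**Definition 3.** A *layered instance* consists of a finite probability space, increasing $\sigma$-fields $\mathcal F_{t,j}$, a random target $f$ on a finite domain, and the following random distributions on that domain, called *components*:

- populations $P_i$ for $i\le K$, with nominal label 1;
- layers $N_{i,j}$ for $i\le K$ and $j\le a$, with nominal label 0;
- decoys $Q_{i,t}$ for $1\le t<i\le K$, with nominal label 0.

At step $(t,j)$, the *visible* components are the $P_i$ with $i\le t$, the $N_{i,j'}$ with $(i,j')\le(t,j)$, and the $Q_{i,t'}$ with $t'\le t$. The others are *hidden*. We require the following at every step.

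- **(A1)** The visible components are $\mathcal F_{t,j}$-measurable.
- **(A2)** Given $\mathcal F_{t,j}$, each hidden $N_{t,j'}$ has mean $P_t$. For $i>t$, each hidden $N_{i,j'}$ and each hidden $Q_{i,t'}$ has mean $Q_{i,t}$.
- **(A3)** For every set $A$, conditionally on the $\sigma$-field of the previous step (trivial at the first step), with probability at least $1-\eta$ either $P_t(A)\le\varepsilon$ or $N_{t,j}(A)\ge P_t(A)/2$.
- **(A4)** Each component gives mass at most $\eta$ to the points where $f$ differs from its nominal label.

**Lemma 2.** Suppose $X$ contains $n\ge d/L^7$ disjoint copies of the domain of a layered instance, and every choice of the $n$ targets extends to a member of $H$. Then $R(H,M,\varepsilon)\ge aK$.

We first deduce the two theorems, and prove the lemma in D.4.

### D.2 General Classes (Theorem 4)

Let $a=\min\{K,\lfloor d/6\rfloor\}$.

**Construction.** For arbitrarily large $\Delta$, there are $\Delta$-regular graphs of arbitrarily large girth whose adjacency eigenvalues, apart from one copy of $\Delta$, have absolute value at most $2\sqrt{\Delta}$ (Lubotzky, Phillips and Sarnak, 1988). Take one with girth greater than $10a$ and $\Delta\ge4a/(\eta\varepsilon^2)$. Let $Y$ be its vertex set and $\Gamma(v)$ the neighborhood of $v$. The girth condition gives $|Y|\ge\Delta^2$.

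Take a prime $q>\max\{|Y|^a,K|Y|,1/\eta\}$, and injections
$$\mathrm{code}:Y^a\to\mathbb F_q,\qquad \mathrm{id}:[K]\times Y\to\mathbb F_q\setminus\{0\}.$$
For each $i\le K$, draw $v_{i,1},\dots,v_{i,a}\in Y$ and $\xi_i\in\mathbb F_q$ independently and uniformly. Define the affine function
$$\lambda_i(z)=\mathrm{code}(v_{i,1},\dots,v_{i,a})+\xi_iz .$$

A point of stage $i$ is a tuple $(i,y,s_1,\dots,s_{i-1})$ with $y\in Y$ and $s_t\in\mathbb F_q$. Its share $s_t$ is *correct* if $s_t=\lambda_t(\mathrm{id}(i,y))$. The point is *authentic* if all its shares are correct. Set $f=1$ exactly on the authentic points with $y\notin\bigcup_j\Gamma(v_{i,j})$.

The components of stage $i$ are as follows.

- $P_i$ is uniform on the authentic points.
- $N_{i,j}$ is uniform on the authentic points with $y\in\Gamma(v_{i,j})$.
- $Q_{i,t}$ is uniform on the points whose first $t-1$ shares are correct.

Let $\mathcal F_{t,j}$ be generated by $\lambda_1,\dots,\lambda_{t-1}$ and $v_{t,1},\dots,v_{t,j}$.

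**The four properties.** (A1) holds because $\lambda_i(0)$ determines the $v_{i,j}$.

For (A2), each unrevealed $v_{i,j'}$ is uniform, so a random neighbor of it is uniform on $Y$. Moreover, given $\mathcal F_{t,j}$ and all the $v$'s, the values $\lambda_t(z),\lambda_{t+1}(z),\dots$ at any fixed $z\ne0$ are independent and uniform. These two facts give the required means.

For (A3), condition on all generators of $\mathcal F_{t,j}$ except $v_{t,j}$. Let $A'\subseteq Y$ correspond to the authentic points of stage $t$ in $A$. Then $N_{t,j}(A)=|A'\cap\Gamma(v_{t,j})|/\Delta$ has mean $p=P_t(A)$. By the eigenvalue bound, its variance is at most $(4/\Delta)p(1-p)\le1/\Delta$. If $p>\varepsilon$, Chebyshev's inequality bounds the failure probability by $4/(\Delta\varepsilon^2)\le\eta$.

For (A4), the mislabeled mass is at most $a\Delta/|Y|\le\eta$ under $P_i$, zero under $N_{i,j}$, and at most $1/q\le\eta$ under $Q_{i,t}$.

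**VC dimension.** First, no set of $k=5a$ vertices is shattered by unions of $a$ neighborhoods. The incidence graph between these vertices and the neighborhoods is a forest. Indeed, a cycle in it would give a closed non-backtracking walk of length at most $10a$ in the original graph. So at most $k-1$ neighborhoods meet the set in two or more vertices, and there are fewer than $2k$ nonempty traces. The number of unions of at most $a$ traces is at most $(2ek/a)^a=(10e)^a<2^k$.

Now let $U$ be shattered by the possible targets, with $|U|\ge2$. Some target equals 1 on all of $U$, so its points have distinct pairs $(i,y)$. Take two points of $U$ with the largest stage indices, and let $i$ be the smaller of the two indices.

All targets that equal 1 on these two points share $\lambda_1,\dots,\lambda_{i-1}$, since two values determine an affine function. These targets therefore agree on all stages before $i$, and on which points of stage $i$ are authentic. The other points of $U$ must then be authentic points of stage $i$, and their vertices are shattered by unions of $a$ neighborhoods. Hence $|U|\le5a+1\le6a$.

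Let $H$ be the product of $n=\lfloor d/(6a)\rfloor$ copies of this class on disjoint domains. Its VC dimension is at most $d$, and $n\ge d/(12a)\ge d/L^7$. Lemma 2 gives $R(H,M,\varepsilon)\ge aK=\Omega(\ell\min\{\ell,d\})$. ∎

### D.3 Halfspaces (Theorem 5)

For the upper bound, halfspaces have VC dimension $d+1\le2d$. Run CR with $s$ doubled, which the query count of Appendix B allows. Each $g_j$ can be found by linear programming.

**Construction.** Set $a=K$, $\rho=1/(20L)$ and $b=\lceil12800(a+1)L^3\rceil$. A string $u\in\{\pm1\}^b$ is *$\rho$-correlated* with $w\in\{\pm1\}^b$ if its coordinates are independent and $\mathbb E u=\rho w$.

Each stage has its own $(a+1)b$ coordinates. A point of stage $i$ has strings $u_0,\dots,u_a\in\{\pm1\}^b$ in those coordinates and zeros elsewhere. Draw independent uniform strings $w_{i,0},\dots,w_{i,a}$. In each component of stage $i$, the strings $u_0,\dots,u_a$ are independent, with the following laws.

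- Under $Q_{i,t}$, all are uniform.
- Under $P_i$, $u_0$ is $\rho$-correlated with $w_{i,0}$, and the others are uniform.
- Under $N_{i,j}$, $u_0$ and $u_j$ are $\rho$-correlated with $w_{i,0}$ and $w_{i,j}$ respectively, and the others are uniform.

On stage $i$, set $f=1$ exactly when
$$\langle w_{i,0},u_0\rangle-\sum_{j=1}^a\langle w_{i,j},u_j\rangle>\rho b/2.\tag{2}$$
The stages use disjoint coordinates and the same threshold, so $f$ is a single halfspace. Let $\mathcal F_{t,j}$ be generated by the strings of the stages before $t$ and by $w_{t,0},\dots,w_{t,j}$.

**The four properties.** (A1) is immediate. (A2) holds because a string correlated with a uniform string is uniform.

The left side of (2) has mean $\rho b$ under $P_i$, and mean zero under the other components. By Hoeffding's inequality, the mislabeled mass is at most $\exp(-\rho^2b/(8(a+1)))\le\varepsilon^4$. Since $M\le\varepsilon^{-2}$, we have $\varepsilon^4\le\eta$. This proves (A4).

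For (A3), we use reverse hypercontractivity (Borell, 1982; Mossel et al., 2006). It states that if $w$ is uniform, $u$ is $\rho$-correlated with $w$, and $\varphi,\psi\ge0$, then
$$\mathbb E[\varphi(u)\psi(w)]\ge\|\varphi\|_{1-\rho}\,\|\psi\|_{1-\rho}.$$

Condition on all generators of $\mathcal F_{t,j}$ except $w_{t,j}$. Let $\varphi(u)=P_t(A\mid u_j=u)$ and $p=\mathbb E\varphi=P_t(A)$. Then $N_{t,j}(A)=\mathbb E[\varphi(u)\mid w=w_{t,j}]$. Let $\psi$ be the indicator of the values of $w_{t,j}$ for which $N_{t,j}(A)<p/2$, and let $p'=\mathbb E\psi$.

Both functions take values in $[0,1]$, so
$$pp'/2\ge\mathbb E[\varphi(u)\psi(w)]\ge(pp')^{1/(1-\rho)} .$$
If $p>\varepsilon$ and $p'>\eta$, this gives $1/2\ge(\varepsilon^5)^{\rho/(1-\rho)}\ge e^{-1/2}$, which is false. This proves (A3).

One instance uses $K(a+1)b=O(\ell^3L^3)=O(L^6/\ln^3m)$ coordinates, which is at most $L^6$. So $n=\lfloor d/L^6\rfloor\ge d/L^7$ copies fit in disjoint coordinates, and their targets together form one halfspace. Lemma 2 gives $R(H,M,\varepsilon)\ge K^2$. ∎

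### D.4 Proof of Lemma 2

Let $B=m^2$. Give $P_i$ weight $B^{-i}$, give $N_{i,j}$ weight $B^{a+1-j-i}$, and give $Q_{i,t}$ weight $B^{a-t}$. The total weight is $W\le(2K+6)B^{a-1}\le B^a$.

Dividing by $W$ and attaching the nominal labels yields a distribution on labeled points. At a given step, write $\mathrm{vis}(h)$ and $\mathrm{hid}(h)$ for the contributions of the visible and hidden components to the error of $h$ under this distribution.

**Lemma 3.** Let $\beta=12/B$. For every $h$, conditionally on the $\sigma$-field of the previous step, with probability at least $1-\eta$,
$$\mathrm{vis}(h)\ge4\varepsilon\qquad\text{and}\qquad\mathbb E[\mathrm{hid}(h)\mid\mathcal F_{t,j}]\le\beta\,\mathrm{vis}(h).\tag{3}$$

*Proof.* Let $A=\{h=1\}$, $p=P_t(A)$ and $v=W\,\mathrm{vis}(h)$. Assume the event in (A3). We have
$$v\ge B^{-t}(1-p)+B^{a+1-j-t}N_{t,j}(A)+\sum_{i>t}B^{a-t}Q_{i,t}(A).$$
If $p\le1/2$, the first term is at least $B^{-t}/2$. Otherwise the second term is. Hence $\mathrm{vis}(h)\ge B^{-K-a}/2\ge\varepsilon^{4/5}/2\ge4\varepsilon$.

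Using (A2), we bound the expected hidden error, before division by $W$, in three parts.

- The hidden populations have total weight at most $2B^{-t-1}\le4v/B$.
- The hidden layers of stage $t$ contribute at most $2B^{a-j-t}p$. If $p>\varepsilon$, this is at most $4v/B$ because $N_{t,j}(A)\ge p/2$. If $p\le\varepsilon\le B^{-a}$, it is at most $2B^{-t-1}\le4v/B$.
- The hidden layers and decoys of a stage $i>t$ have total weight at most $4B^{a-t-1}$, and each has mean $Q_{i,t}$. Summed over $i$, they contribute at most $4v/B$. ∎

**The nominal game.** Draw $n$ independent copies of the instance. Let $\mu$ be the average of their labeled distributions, let $D$ be its marginal, and let $f\in H$ extend their targets.

Consider a learner with fewer than $aK$ rounds and at most $M$ queries. Fix its coins, and treat its output as one more query in one more round. Match its rounds with the steps, in order. We first let it play the *nominal game*, in which a query $h$ is answered by drawing $(x,y)\sim\mu$ conditioned on $h(x)\ne y$. On transcripts that the real oracle cannot produce, the learner may act arbitrarily within its limits.

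We maintain a set of *opened* copies. Opening a copy reveals all of its randomness. Each round proceeds as follows.

1. The learner submits its queries. In every unopened copy we reveal the $\sigma$-field of the current step. We open the copy if (3) fails there for one of the queries.
2. We answer the queries one at a time, drawing each answer together with its component. If that component is hidden and its copy is unopened, we open the copy.

This bookkeeping does not affect the answers. Let $O$ be the final number of opened copies.

**Few copies are opened.** A *position* $\pi$ consists of the transcript, the pending queries, the opened copies and all revealed values. Continue the game from $\pi$, drawing the unrevealed randomness of each copy independently from its prior conditioned on the revealed values. Let $G(\pi)$ be the expectation of $100^O$ in this continuation. We do not need this law to be the posterior given the transcript.

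Suppose that at $\pi$ there are $o$ opened copies. Suppose also that, out of the allowance of $M+1$ queries, $q_1$ remain unanswered and $q_2$ remain unsubmitted. We show by backward induction that
$$G(\pi)\le100^{o}(1+100\beta)^{q_1}(1+100\eta)^{nq_2}.\tag{4}$$
This is clear when the game is over or all copies are opened.

*Submitting $k$ queries.* By Lemma 3, each unopened copy is opened with probability at most $k\eta$, independently of the others. The expectation of $100^o$ grows by a factor of at most $(1+100k\eta)^n\le(1+100\eta)^{nk}$. Since $q_2$ falls by $k$, (4) follows.

*Answering a query $h$.* Restrict all weighted components to $\{(x,y):h(x)\ne y\}$. Let $\nu$ be the sum of all components of the opened copies and the visible components of the other copies. For an unopened copy $u$, let $\nu_u$ be the sum of its hidden components. Write $|\cdot|$ for total mass.

By (A1), $\nu$ is determined by $\pi$. By (3), $|\nu|>0$ and $\sum_u\mathbb E|\nu_u|\le\beta|\nu|$. For every value of the unrevealed randomness, the law of the answer is
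$$\frac{\nu+\sum_u\nu_u}{|\nu|+\sum_u|\nu_u|}\le\frac{\nu+\sum_u\nu_u}{|\nu|}.$$
On the right, $\nu/|\nu|$ involves no unrevealed randomness. The term $\nu_u/|\nu|$ involves only that of copy $u$, which is revealed when the answer comes from $\nu_u$. Integrating out the remaining randomness gives
$$G(\pi)\le\sum_x\frac{\nu(x)}{|\nu|}G(\pi_x)+\sum_u\mathbb E\sum_x\frac{\nu_u(x)}{|\nu|}G(\pi_{x,u}).$$
Here $\pi_x$ is the position after answer $x$, and in $\pi_{x,u}$ copy $u$ has also been opened. By induction, the right side is at most $1+100\beta$ times the bound (4) with $q_1-1$ in place of $q_1$. This proves (4).

At the initial position, $G=\mathbb E\,100^O$. We have $\beta(M+1)\le24d/m\le n/1000$ and $\eta(M+1)\le1/1000$. Hence $\mathbb E\,100^O\le e^{0.2n}$, and
$$\Pr[O\ge n/2]\le(e^{0.2}/10)^n<1/8 .$$
If $O<n/2$, then (3) held for every query in more than half of the copies. Every query, including the output, then has nominal error at least $2\varepsilon$.

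**The real game.** By (A4), the events $\{h(x)\ne y\}$ and $\{h(x)\ne f(x)\}$ differ by $\mu$-measure at most $\eta$. If the first has measure at least $2\varepsilon$, the two conditional laws are within total variation distance $\eta/\varepsilon$.

We can therefore couple the two games up to the first query with nominal error below $2\varepsilon$. The coupling fails with probability at most $(M+1)\eta/\varepsilon=1/1000$. So with probability at least $1-1/8-1/1000$, the real output has error at least $2\varepsilon-\eta>\varepsilon$.

This holds for every value of the learner's coins. By averaging, there is a fixed pair $(f,D)$ on which the learner succeeds with probability less than $2/3$. ∎
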